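# THE COMMUNICATION COST OF ESTIMATING ONE COEFFICIENT OF THE CENTRAL MEAN SUBSPACE IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that $N$ observations on $p$ covariates are split evenly over $m$ machines, which may broadcast $T$ bits in total, in any number of rounds. We find the minimax rate, up to a factor $N^{\epsilon}$, for one coefficient of the basis of a $d$-dimensional central mean subspace. The conditional mean of the covariates given the indices need not be linear or smooth. We assume an $s$-smooth link with $s\ge2$ and $s>1+d/2$, sub-Gaussian tails, a nondegenerate design, and a polynomially accurate initial value. For $N^{d/(d+2)}\le p\le N^{1-c}$ and $T\ge mp\log^3N$, the rate is
$$N^{-1/2}+(p/N)^{s/2}\min\{1,(p/M)^{1/2}\},\qquad M=\min(N,\;N/m+T/p).$$
Gradient-sized messages recover the whole subspace at the rate $(p/N)^{1/2}$. Yet root-$N$ estimation of a single coefficient can require more bits than sending all local Hessians, and nearly as many as pooling the data. The lower bound needs no computational assumption. The rate $N^{-1/2}+(p/N)^{s/2}$ is attained in polynomial time, while our improvement on it uses exponential time.

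*Key words and phrases:* central mean subspace, communication complexity, distributed estimation, linearity condition, minimax rate.

## 1. Introduction

Data with many observations and many covariates are often stored on separate machines. Their analysis must reduce the dimension while moving as little of the data as possible.

For a response $Y$ and covariates $x=(X_1,\ldots,X_p)^{\rm T}$, mean dimension reduction (Cook and Li, 2002) assumes that
$$Y=g(\beta^{\rm T}x)+\varepsilon,\qquad E(\varepsilon\mid x)=0,\tag{1.1}$$
where the link $g$ is unknown and the $d$ columns of $\beta$ span the central mean subspace. Inverse regression methods (Li, 1991) rely on the linearity condition, which says that $E(x\mid\beta^{\rm T}x)$ is linear. Forward regression (Xia et al., 2002) and semiparametric estimating equations (Ma and Zhu, 2014) dispense with it.

Both kinds of methods have distributed versions. Xu, Zhu and Fan (2022) treat inverse regression. Zhu, Xu and Zhu (2025) solve the semiparametric equations by Newton–Raphson iterations in the style of Jordan, Lee and Yang (2019). They reach oracle rates by transmitting $O(mp)$ numbers per round from $m$ machines, and regard this as the least cost of a distributed method. Their theory concerns the error of the whole basis, assumes that $E(x\mid\beta^{\rm T}x)$ is smooth, and handles high dimensions through sparsity.

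This leaves a basic question. When the dimension is high and the linearity condition is simply dropped, are gradient-sized messages as good as pooled data? We answer it for a single coefficient $\theta$ of $\beta$, the quantity needed to judge the effect of one covariate. Let each machine hold $n=N/m$ observations, let $T$ be the total number of bits, and put
$$M=\min(N,\;n+T/p),\qquad \Delta=(p/N)^{s/2}\min\{1,(p/M)^{1/2}\},\tag{1.2}$$
where $s$ is the smoothness of $g$. Thus, $M$ is roughly the largest number of raw observations that can be seen in one place.

We obtain three results under the conditions of Section 3.2. These require sub-Gaussian tails, a nondegenerate design, a polynomially accurate initial value, $s\ge2$, $s>1+d/2$, and $N^{d/(d+2)}\le p\le N^{1-c}$. Below, $\epsilon>0$ is arbitrary.

First, a polynomial-time algorithm with gradient-sized messages estimates $\beta$ at the rate $(p/N)^{1/2}$, and $\theta$ at the rate $N^{-1/2}+N^\epsilon(p/N)^{s/2}$, for every $m$. Second, for $T\ge mp\log^3N$, an exponential-time algorithm improves the latter rate to $N^{-1/2}+N^\epsilon\Delta$. Third, no protocol improves on $N^{-1/2}+\Delta$ by more than a logarithmic factor, whatever its running time and number of rounds.

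Hence, once gradients have been exchanged, no summary of the data is substantially more useful than raw covariate vectors of the same total size. For example, take $d=1$, $s=2$, $p=N^{0.65}$, and $m=N^{0.1}$, so that each machine has far more observations than covariates. The gradients contain $N^{0.75}$ numbers, the local Hessians $N^{1.4}$, and the raw data $N^{1.65}$. Root-$N$ estimation of $\theta$ needs $N^{1.6+o(1)}$ bits.

The third result is our main contribution. Communication lower bounds are known for parametric models (Zhang et al., 2013; Braverman et al., 2016), for whole regression functions (Szabó and van Zanten, 2020), and for correlations (Dagan and Shamir, 2018; Hadar et al., 2019). To our knowledge, none covers the present problem. We reduce it to detecting a hidden frequency, a version of the continuous learning with errors problem of Bruna et al. (2021). The closest bounds concern learning parities (Steinhardt, Valiant and Wager, 2016). Raz (2016) proved that a one-pass learner needs memory of order $p^2$ or exponentially many observations, and Garg et al. (2021) obtained the order $p^2/\kappa$ at signal strength $\kappa$. In our model, we obtain $p^2/\kappa^2$ bits, up to logarithms, with unlimited interaction and up to about $p/\kappa^2$ observations per machine. Both powers are needed to match (1.2).

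The upper bounds combine known ideas. The rate $N^{-1/2}+(p/N)^{s/2}$ is familiar for known $s$-smooth functionals, and we borrow the use of independent estimates in multilinear terms from Koltchinskii and Li (2023). Related corrections appear in Lin et al. (2024), Bonhomme et al. (2026), and Chang and Kuchibhotla (2026). Our second algorithm uses balancing weights (Hirshberg and Wager, 2021), learned by the online method used in multicalibration (Haghtalab, Jordan and Zhao, 2023).

Section 2 defines the protocols. Sections 3 and 4 present the two algorithms, Section 5 gives the lower bound, and Section 6 concludes. All proofs are in the Supplementary Material that follows Section 6.

## 2. The distributed estimation problem

### 2.1 Notations

Write $z=(X_{d+1},\ldots,X_p)^{\rm T}=(z_1,z_{-1}^{\rm T})^{\rm T}$. We use the parameterization $\beta=(I_d,\Theta^{\rm T})^{\rm T}$, and the target is $\theta=\Theta_{11}$. Put $\delta=(p/N)^{1/2}$, $r=\lceil s\rceil-1$, and $\mathcal U=[-1,1]^d$.

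The Euclidean or Frobenius norm is $|\cdot|$, and $\|\cdot\|_2$ is the $L^2$ norm under the law of $x$. Let $a^{\otimes2}=aa^{\rm T}$. Expectation over a new observation, with everything else held fixed, is $E_x$.

Constants $c$ and $C$ depend only on $d$, $s$, the constants $L$ and $c_0$ of Section 3.2, and $\epsilon$. The symbol $\Lambda$ denotes a factor $C(\log N)^C$. All three may change between appearances, and $N$ is always sufficiently large. We write $a\ll b$ if $a\le bN^{-c}$ for some fixed $c>0$. The tuning exponent $\eta>0$ is a sufficiently small constant.

### 2.2 Communication protocols

The $N=mn$ observations are independent and identically distributed. In a *$T$-bit protocol*, the machines write at most $T$ bits on a public board. The next writer is determined by the board and by shared randomness. The bit it writes may also depend on its own data. The final content $\Pi$ of the board is the *transcript*, and the estimate is a function of $\Pi$ and the shared randomness.

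Private messages and private randomness can be made public at no cost. Our lower bounds therefore also cover algorithms run through a central node.

## 3. The first distributed algorithm with gradient-sized messages

### 3.1 A branching Newton–Raphson iteration

An ordinary iteration inserts a noisy iterate into a nonlinear map, which can create a bias of order $p/N$. We make the map polynomial and supply each factor with its own independent copy of the iterate. The mean of the iterates then follows a noiseless iteration exactly.

The algorithm runs in stages. A stage receives a pilot $\tilde\beta=(I_d,\tilde\Theta^{\rm T})^{\rm T}$ and a radius $\rho$. It uses a bounded number of fresh batches, each containing at least $cN$ observations located on any machines.

Let $h=1/\lceil(\rho N^\eta)^{-1}\rceil$, and partition $\mathcal U$ into cubes $I_k$ with side $h$ and centers $u_k$. Let $\phi_k(u)$ be the vector of monomials of degree at most $r$ in $(u-u_k)/h$. Put $\tilde u=\tilde\beta^{\rm T}x$, and let $k$ denote the cube containing $\tilde u$. Observations with $\tilde u\notin\mathcal U$ contribute zero to every average, expectation, and $L^2$ norm in a stage.

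On a first batch, regress $Y$ on $\phi_k(\tilde u)$ within each cube to obtain coefficients $\tilde\gamma_k$. The unknown correction is $\vartheta=(A,\gamma)$, where $A\in\mathbb R^{(p-d)\times d}$ and $\gamma=(\gamma_k)$. We use the inner product with norm
$$\|\vartheta\|^2=|A|^2+h^d\sum_k|\gamma_k|^2 .$$
For $r+1$ arguments $\vartheta_i=(A_i,\gamma_i)$, define
$$F(x;\vartheta_0,\ldots,\vartheta_r)=(\tilde\gamma_k+\gamma_{0,k})^{\rm T}\sum_{j=0}^r\frac1{j!}\nabla^j\phi_k(\tilde u)[A_1^{\rm T}z,\ldots,A_j^{\rm T}z].\tag{3.1}$$
This is affine in each argument. When all arguments equal $\vartheta$, it reduces to
$$F(x;\vartheta)=(\tilde\gamma_k+\gamma_k)^{\rm T}\phi_k(\tilde u+A^{\rm T}z).$$
Put $\vartheta^\circ=(A_1,\gamma_0)$ and $\psi=\nabla(\tilde\gamma_k^{\rm T}\phi_k)(\tilde u)$. Define $D=D(x)$ and the nonlinear part $Q$ by
$$\langle D,\vartheta\rangle=\psi^{\rm T}A^{\rm T}z+\gamma_k^{\rm T}\phi_k(\tilde u),\qquad F(x;\vartheta_0,\ldots,\vartheta_r)=F(x;0)+\langle D,\vartheta^\circ\rangle+Q.\tag{3.2}$$
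Let $H$ be the operator $\vartheta\mapsto E_x(D\langle D,\vartheta\rangle)$, and let $\widehat H$ be its empirical version on a second batch.

Start from $\vartheta^{(0)}=0$. Compute $r+1$ copies $\vartheta_0,\ldots,\vartheta_r$ of $\vartheta^{(t)}$ from disjoint batches, and set
$$\vartheta^{(t+1)}=\vartheta^\circ+\widehat H^{-1}\widehat E\big[D\{Y-F(x;\vartheta_0,\ldots,\vartheta_r)\}\big],\tag{3.3}$$
where $\widehat E$ averages over another fresh batch. At a sufficiently large constant depth $t$, the stage returns $\tilde\Theta+A^{(t)}$. The operator $\widehat H$ is never transmitted, because its inverse can be applied through $O(\log N)$ distributed matrix–vector products.

The first stage uses the initial value and $\rho=N^{-c_0+\eta}$. Each later stage takes the previous output as its pilot and replaces $\rho$ by $\max(\rho^{3/2},\delta N^\eta)$. We stop after a stage with $\rho=\delta N^\eta$, and denote the resulting estimates by $\widehat\beta_1$ and $\widehat\theta_1$.

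### 3.2 Theoretical properties of the first algorithm

Fix $d$, $s$, $L$, and $c_0>0$. Let $\mathcal A$ be the set of $p\times d$ matrices $\alpha$ with upper block $I_d$ and $|\alpha-\beta|\le1/L$.

(C1) *(The Tails)* For all unit vectors $v$, $E\exp\{(v^{\rm T}x)^2/L^2\}\le2$. In addition, $E\{\exp(\varepsilon^2/L^2)\mid x\}\le2$.

(C2) *(The Smoothness)* We have $s\ge2$, $s>1+d/2$, and $|g(0)|\le L$. The partial derivatives of $g$ of orders $1,\ldots,r$ are bounded by $L$. Those of order $r$ are Hölder continuous with exponent $s-r$ and constant $L$.

(C3) *(The Density)* For $\alpha\in\mathcal A$, the density of $\alpha^{\rm T}x$ lies in $[1/L,L]$ on $\mathcal U$.

(C4) *(The Information)* For $\alpha\in\mathcal A$ and $u=\alpha^{\rm T}x$, the smallest eigenvalues of
$$E\{1_{\mathcal U}(u)\nabla g(u)^{\otimes2}\otimes{\rm cov}(z\mid u)\}\quad\text{and}\quad J(\alpha)=E\{1_{\mathcal U}(u)\nabla g(u)^{\otimes2}\,{\rm var}(z_1\mid u,z_{-1})\}$$
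are at least $1/L$.

(C5) *(The Dimension)* $N^{d/(d+2)}\le p\le N^{1-2c_0}$.

(C6) *(The Initial Value)* $|\beta-\beta^{(0)}|\le N^{-c_0}$, where $\beta^{(0)}=(I_d,0)^{\rm T}$.

Let $\mathcal P$ be the class of models (1.1) satisfying these conditions. The first matrix in (C4) is a trimmed version of the usual semiparametric Hessian. The bound on the second says that the covariate of interest is not determined by the indices and the remaining covariates. Any known initial value can be put in the form (C6) by replacing the first $d$ covariates with the initial indices. No linearity or smoothness of $E(x\mid\beta^{\rm T}x)$ is assumed.

**Theorem 1.** *Under conditions (C1)–(C6), for every $\epsilon>0$ and every $m$, the first algorithm can be run in polynomial time with $O(mp\log^2N)$ bits so that, uniformly over $\mathcal P$,*
$$|\widehat\beta_1-\beta|=O_p\{(p/N)^{1/2}\},\qquad \widehat\theta_1-\theta=O_p\{N^{-1/2}+N^\epsilon(p/N)^{s/2}\}.$$

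Thus, gradient-sized messages give a root-$N$ estimate of $\theta$ whenever $p\ll N^{1-1/s}$. This holds even if each machine has fewer observations than covariates.

## 4. The second distributed algorithm with balancing weights

### 4.1 Learning weights from raw covariates

The remaining bias comes from features of $g$ at scales below $\delta$, which can be correlated with $z_1$. We reduce it by a weight function that is nearly uncorrelated with every possible remainder.

Run one more stage with pilot $\widehat\beta_1$ and $\rho=\delta N^\eta$. Produce $r+2$ independent copies $\vartheta_0,\ldots,\vartheta_r,\check\vartheta$ of its final iterate. Use the last copy to estimate the gradient of the link by
$$\check\psi=\nabla\{(\tilde\gamma_k+\check\gamma_k)^{\rm T}\phi_k\}(\tilde u),$$
with coordinates clipped to $[-L,L]$.

We regard $(\tilde u,z_1,z_{-1})$ as the coordinates of $x$. Let $x^\flat$ consist of the cube index and these coordinates, each rounded to $O(\log N)$ bits. Consider the functions
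$$h^{-s}\{g'(\tilde u+A'^{\rm T}z)-F(x;\vartheta')\}\big|_{z_1=0}.\tag{4.1}$$
Here $g'$ ranges over an $N^{-1/2-\eta}$-net, in the supremum norm on $[-2,2]^d$, of the links allowed by (C2). The arguments $A'$ and $\vartheta'$ range over $N^{-C}$-nets of their unit balls. Evaluate (4.1) at $x^\flat$ and clip it to $[-B,B]$, where $B=(\log N)^C$ with $C$ large. Call the resulting finite family $\mathcal G$. Round and clip $z_1\check\psi_j$ in the same way to obtain $\chi_j$, for $j=1,\ldots,d$.

For $w\in[-B,B]$, let $\mathcal L$ consist of the losses $\ell(w,x)$ given by
$$\pm w\chi(x)\quad(\chi\in\mathcal G),\qquad\pm\{w\chi_j(x)-1(j=1)\}\quad(j\le d),\qquad w^2-L.\tag{4.2}$$
Let $G\le\Lambda$ be a known bound on their absolute values. Given fresh covariates $x_1,\ldots,x_{M'}$, define recursively
$$\pi_t(\ell)\propto\exp\Big[\frac1G\Big(\frac{\log|\mathcal L|}{M'}\Big)^{1/2}\sum_{i<t}\ell\{w_i(x_i),x_i\}\Big],\qquad w_t(x)=\arg\min_{|w|\le B}\sum_{\ell\in\mathcal L}\pi_t(\ell)\ell(w,x).\tag{4.3}$$
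The learned weight function is $w=\sum_{t\le M'}w_t/M'$.

If $n\ge T/p$, each machine learns its own weight function from $M'=\lfloor n/4\rfloor$ of its observations, at no communication cost. Otherwise, $M'=\lfloor cM/\log N\rfloor$ rounded covariate vectors are written on the board, and all machines use the weight function learned from them. On a final fresh batch of at least $cN$ observations, compute
$$\widehat\theta_2=\tilde\Theta_{11}+(A_1)_{11}+\widehat E\big[w(x)\{Y-F(x;\vartheta_0,\ldots,\vartheta_r)\}\big],\tag{4.4}$$
where each machine applies its weight function to its own observations.

Put $\nu=h+h^{-s}N^{-1/2-\eta}$. If $M<pN^\eta$ or $\nu>N^{-\eta/2}$, the correction is unnecessary and we set $\widehat\theta_2=\widehat\theta_1$.

### 4.2 Theoretical properties of the second algorithm

**Theorem 2.** *Under conditions (C1)–(C6), for every $\epsilon>0$ and $T\ge mp\log^3N$, the second algorithm can be run as a $T$-bit protocol so that, uniformly over $\mathcal P$,*
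$$\widehat\theta_2-\theta=O_p(N^{-1/2}+N^\epsilon\Delta).$$

The raw covariates serve only to choose the weights. A fixed fraction of all observations enters (4.4), so the variance remains of order $1/N$ even when $M$ is much smaller than $N$. The family $\mathcal G$ is exponentially large, so Theorem 2 makes no claim of computational efficiency.

## 5. A lower bound for all distributed algorithms

### 5.1 Detecting a hidden frequency

Consider $N$ independent observations $(v_i,\omega_i)$, with $n$ on each machine. Under $P_0$, $v_i\sim\mathcal N(0,I_q)$ is independent of $\omega_i$. Under $P_\xi$, one observation has density
$$\sum_{j=-2}^2G_j(\omega)\exp({\rm i}\,j\,v^{\rm T}\xi)\tag{5.1}$$
with respect to $P_0$. We assume that $G_0=1$, that $|G_j|\le\kappa$ for $j\ne0$, and that the five functions $G_j$ are orthogonal under $P_0$. The frequency $\xi\sim\mathcal N(0,\Gamma^2I_q/q)$ is unknown and common to all machines.

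**Theorem 3.** *There are absolute constants $c_1,C_1>0$ with the following property. Suppose that $N^{1/4}\le q\le N$, $\Gamma\ge C_1\log N$, and*
$$\kappa^2\le c_1\min\Big\{1,\frac{q}{(n+T/q)\log^3N}\Big\}.$$
*Then the total variation distance between the laws of the transcript under $P_0$ and under $E_\xi P_\xi$ tends to zero, uniformly over $T$-bit protocols and their shared randomness.*

Apart from logarithms, detection therefore requires either $q/\kappa^2$ observations on one machine or enough bits to transmit that many observations.

### 5.2 The minimax rate and the cost of root-$N$ estimation

We hide the frequency in both the link and the conditional mean of $z_1$. Until it is detected, the product of the two oscillations cannot be distinguished from a change in $\theta$. The response also reveals the direction of the frequency through its linear trend. We show that the machines can simulate this trend with gradient-sized messages, without knowing the frequency.

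**Theorem 4.** *Let $L$ exceed a constant depending only on $d$ and $s$, and let $\mathcal P$ be defined by (C1)–(C6). For $T\ge mp$ and large $N$, every estimate computed by a $T$-bit protocol satisfies*
$$\sup_{\mathcal P}{\rm pr}\Big[|\widehat\theta-\theta|\ge c\big\{N^{-1/2}+(\log N)^{-s-5/2}\Delta\big\}\Big]\ge\frac13 .$$

Define $M_*=p^{s+1}/N^{s-1}$. Then $\Delta=N^{-1/2}\{M_*/\max(p,M)\}^{1/2}$, and Theorems 2 and 4 give the following classification. Budgets below $mp$ are covered in the impossibility statements by enlarging them to $mp$.

**Corollary 1.** *Under the conditions on $\mathcal P$ in Theorem 4, the following hold for root-$N$ estimation of $\theta$, uniformly over $\mathcal P$.*

1. *If $M_*\ll\max(p,n,m)$, then $mp\log^3N$ bits suffice.*
2. *If $\max(p,n,m)\ll M_*\ll N$, then, for every $\epsilon>0$, $pM_*N^\epsilon$ bits suffice and $pM_*N^{-\epsilon}$ bits do not.*
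3. *If $N\ll M_*$, that is, $N^{s/(s+1)}\ll p$, then it is impossible even with pooled data.*

The cost in the second case is $pM_*=p^{s+2}/N^{s-1}$. This quantity rises from $p^2$ at $p=N^{1-1/s}$ to the full data size $Np$ at $p=N^{s/(s+1)}$.

## 6. Conclusion

Under (C1)–(C6), recovering the central mean subspace and estimating one of its coefficients can have very different communication costs. Gradient-sized messages give the rate $(p/N)^{1/2}$ for the subspace. For a coefficient, any substantial gain over $(p/N)^{s/2}$ is governed by the number of raw observations that can be seen together.

Our bounds differ by a factor $N^\epsilon$, and we have not determined the rate for budgets below $mp$. The second algorithm counts a broadcast once, so the cost may be higher when each recipient is charged separately. The lower bound uses designs in which $E(x\mid\beta^{\rm T}x)$ oscillates. It therefore does not conflict with the results of Zhu, Xu and Zhu (2025) for smooth designs.

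## Supplementary Material

### S1. Proof of Theorem 1

We first use exact arithmetic. Consider a stage with $|\tilde\beta-\beta|\le\rho$ and $\delta N^\eta\le\rho\le N^{-c_0+\eta}$, and condition on its pilot. For $\eta\le c_0/8$, condition (C5) gives
$$h^s\le h^2\le\rho^{3/2}N^{-\eta},\qquad h\le N^{-\eta},\qquad h^{-d}\le\delta^{-d}\le p.$$
In particular, $\vartheta$ has dimension $O(p)$. Write $1_k=1(\tilde u\in I_k)$. Truncating at $\log N$ and using (C1) and (C3), we have, for unit $v$ and fixed $j$,
$$E_x(1_k|v^{\rm T}z|^j)\le\Lambda h^d.\tag{S.1}$$
Hölder's inequality extends this to products of linear forms.

Put $u=\beta^{\rm T}x$ and $A^*=\Theta-\tilde\Theta$. Choose $\gamma_k^*$ so that $(\tilde\gamma_k+\gamma_k^*)^{\rm T}\phi_k$ is the Taylor polynomial of $g$ at $u_k$, and let $\vartheta^*=(A^*,\gamma^*)$. By (C2), $|g(u)-F(x;\vartheta^*)|\le C(h+|A^{*\rm T}z|)^s$. Hence
$$\|g(u)-F(x;\vartheta^*)\|_2\le Ch^s.\tag{S.2}$$

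**Lemma 1.** *With probability tending to one, $\max_k|\gamma_k^*|\le\Lambda\rho$, the spectrum of $H$ lies in $[c,C]$, and $\|\widehat H-H\|_{\rm op}\le\Lambda\delta$.*

*Proof.* We have $Nh^d\ge\delta^{-2}\ge N^{2c_0}$. By (C3) and Bernstein's inequality, all cubewise Gram matrices, divided by $Nh^d$, have spectra in $[c,C]$ with probability tending to one. The difference between $Y_i$ and the Taylor polynomial at $\tilde u_i$ is $\varepsilon_i+O(h^s+|A^{*\rm T}z_i|)$. The second term is at most $\Lambda\rho$ for all $i$ with probability tending to one. The errors $\varepsilon_i$ contribute at most $\Lambda(Nh^d)^{-1/2}\le\Lambda\delta$ to every coefficient. This proves the first claim, which implies $|\psi-\nabla g(\tilde u)|\le\Lambda N^{-\eta}$.

The upper bound on $H$ follows from (C1) and (C3). Conditioning on $\tilde u$ and using (C4) gives $E_x\langle D,\vartheta\rangle^2\ge|A|^2/(2L)$. Condition (C3) also gives
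$$E_x\langle D,\vartheta\rangle^2\ge ch^d\sum_k|\gamma_k|^2-C|A|^2 .$$
A convex combination of these inequalities proves the lower bound.

Finally, $\|D\|^2\le C(|z|^2+p)$, which is at most $\Lambda p$ outside an event of probability $N^{-10}$. After truncation on this event, the summands of $\widehat H$ have operator norm and matrix variance at most $\Lambda p$. The matrix Bernstein inequality (Tropp, 2012) bounds the deviation by $\Lambda\{(p/N)^{1/2}+p/N\}$. ∎

We now also condition on the first two batches, on the event of Lemma 1. Then $\|E_x(Df)\|\le C\|f\|_2$ for every $f$.

The nonconstant coefficients in $\tilde\gamma_k$ are $O(h)$. By (3.1) and (S.1), $Q$ is therefore a bounded sum of terms $Q_l$, each linear in $l\ge2$ distinct arguments, with
$$\|Q_l(\vartheta_{i_1},\ldots,\vartheta_{i_l})\|_2\le\Lambda h^{1-l}\prod_{a=1}^l\|\vartheta_{i_a}\|.\tag{S.3}$$
Suppose that the arguments are independent, that $E\|\vartheta_i\|^2\le\Lambda\rho^2$, and that ${\rm var}\langle e,\vartheta_i\rangle\le\sigma^2$ for all unit $e$. Apply the Efron–Stein inequality to each term, one argument at a time. Since $\rho/h\le CN^{-\eta}$, (S.3) yields
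$${\rm var}\{E_x(fQ)\}\le\Lambda N^{-2\eta}\sigma^2\|f\|_2^2.\tag{S.4}$$
We also have the pointwise bound
$$|g(u)-F|\le C|A^{*\rm T}z|+C(h+|\gamma_{0,k}|)\sum_{j=0}^r\prod_{i=1}^j\frac{|A_i^{\rm T}z|}{h}.$$
By independence and (S.1), for unit $v$,
$$E\big[1_k\{1+(v^{\rm T}z)^2\}\{g(u)-F\}^2\big]\le\Lambda h^d(h^2+E|\gamma_{0,k}|^2).\tag{S.5}$$

**Lemma 2.** *At a sufficiently large constant depth $t$, the mean $\bar\vartheta=(\bar A,\bar\gamma)=E\vartheta^{(t)}$ satisfies*
$$\|\bar\vartheta-\vartheta^*\|\le Ch^s,\qquad\max_k|\bar\gamma_k-\gamma^*_k|\le\Lambda h^s.$$
*Moreover, $E\|\vartheta^{(t)}\|^2\le\Lambda\rho^2$, and ${\rm var}\langle e,\vartheta^{(t)}\rangle\le C/N$ for every unit $e$.*

*Proof.* Given the copies, the mean of (3.3) is
$$\Phi(\vartheta_0,\ldots,\vartheta_r)=\widehat H^{-1}E_x[D\{g(u)-F(x;0)\}]+(I-\widehat H^{-1}H)\vartheta^\circ-\widehat H^{-1}E_x(DQ).\tag{S.6}$$
Write $\Phi(\vartheta)$ when all arguments are equal. The map is affine in each argument and the copies are independent, so
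$$E\vartheta^{(t+1)}=\Phi(E\vartheta^{(t)}).$$

Consider the ball with center $\vartheta^*$ and radius $\|\vartheta^*\|+\rho\le\Lambda\rho$, which contains zero. By Lemma 1 and (S.3), $\Phi$ has Lipschitz constant at most $\Lambda N^{-\eta}$ on it. By (S.2), $\|\Phi(\vartheta^*)-\vartheta^*\|\le Ch^s=o(\rho)$. Thus, $\Phi$ maps the ball into itself and has a fixed point $(A,\gamma)$ within $Ch^s$ of $\vartheta^*$. After a bounded number $t_0$ of steps, the means stay within $h^{s+d/2}$ of this point.

At the fixed point, $E_x[D\{g(u)-F\}]=0$. The block of this equation for cube $k$ is
$$E_x\{1_k\phi_k(\tilde u)\phi_k(\tilde u+A^{\rm T}z)^{\rm T}\}(\gamma_k-\gamma_k^*)=E_x\big[1_k\phi_k(\tilde u)\{g(u)-F(x;(A,\gamma^*))\}\big].$$
By (C3) and (S.1), the matrix on the left has smallest singular value at least $(c-\Lambda N^{-\eta})h^d$. The difference in braces on the right is at most $C|(A-A^*)^{\rm T}z|+C(h+|A^{\rm T}z|)^s$, so the right side is at most $\Lambda h^{d+s}$. This proves both claims about the mean, for all $t\ge t_0$.

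The bound $E\|\vartheta^{(t)}\|^2\le\Lambda\rho^2$ follows by induction. Indeed, the first term of (S.6) has norm at most $\Lambda\rho$, and Lemma 1 and (S.3) bound the other two in mean square. By (S.5), the sampling error in (3.3) has second moment at most
$$CN^{-1}E\{\|D\|^2(Y-F)^2\}\le Cp/N.$$

Let $\sigma_t^2=\sup_{\|e\|=1}{\rm var}\langle e,\vartheta^{(t)}\rangle$. Decompose this variance by conditioning on the copies. Equations (S.4)–(S.6) give
$$\sigma_{t+1}^2\le\Lambda N^{-2\eta}\sigma_t^2+N^{-1}\big\{C+\Lambda\max_kE|\gamma_k^{(t)}|^2\big\}.$$
For $t\ge t_0$, the maximum is at most $\Lambda\rho^2+Ch^{-d}\sigma_t^2$. Because $h^{-d}/N\le\delta^2$, we obtain $\sigma_{t+1}^2\le N^{-\eta}\sigma_t^2+C/N$. A bounded number of further steps completes the proof. ∎

Lemma 2 gives $E|A^{(t)}-A^*|^2\le C(h^{2s}+\delta^2)$. By Markov's inequality, the output lies within the next radius of $\beta$ with probability tending to one. The number of stages is bounded. In the last stage, $h\asymp\delta N^{2\eta}$ and $h^s\le\delta$, and each entry has conditional mean squared error at most $C(h^{2s}+N^{-1})$. Taking $2s\eta\le\epsilon$ gives the stated rates.

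It remains to count bits. The cubewise regressions and each average in (3.3) require $O(p)$ numbers from each machine. To compute $\widehat H^{-1}y$, iterate $y'\leftarrow y'+c(y-\widehat Hy')$. This is a contraction by Lemma 1, so $O(\log N)$ steps give error $N^{-C}$, and each step requires one such average.

With probability tending to one, all inputs are bounded by a power of $N$. Given the cube memberships, the other calculations are polynomial operations of bounded degree and depth, and inversions of well-conditioned matrices. Rounding and clipping each number to $O(\log N)$ bits therefore changes the output of a stage by at most $N^{-C}$. The next stage takes the rounded output as its pilot, and our analysis uses only the accuracy of that pilot. The total is $O(mp\log^2N)$ bits. ∎

### S2. Proof of Theorem 2

**Lemma 3.** *Suppose that some function $w^*$ with values in $[-B,B]$ satisfies $E_x\ell\{w^*(x),x\}\le\epsilon_0$ for all $\ell\in\mathcal L$. Then, with probability at least $1-N^{-2}$, the learned weight function satisfies*
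$$\max_{\ell\in\mathcal L}E_x\ell\{w(x),x\}\le\epsilon_0+CG\{\log(N|\mathcal L|)/M'\}^{1/2}.$$

*Proof.* Write $\ell_t=\ell\{w_t(x_t),x_t\}$. The regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) states that, for every sequence with $|\ell_t|\le G$,
$$\max_\ell\sum_t\ell_t\le\sum_t\sum_\ell\pi_t(\ell)\ell_t+2G(M'\log|\mathcal L|)^{1/2}.$$
Both $\pi_t$ and $w_t$ are determined before $x_t$ is drawn. Because $w_t$ is a pointwise minimizer, comparison with $w^*$ shows that $\sum_\ell\pi_t(\ell)\ell_t$ has conditional mean at most $\epsilon_0$. Apply Azuma's inequality to this sequence and to each of the $|\mathcal L|$ sequences $\ell_t$. A union bound gives the stated bound for $\sum_tE_x\ell\{w_t(x),x\}/M'$. Each loss is convex in $w$, so Jensen's inequality completes the proof. ∎

Here $h\asymp\delta N^{2\eta}$, $h^s\nu=h^{s+1}+N^{-1/2-\eta}$, and $\delta\le(p/M)^{1/2}$. If $M<pN^\eta$ or $\nu>N^{-\eta/2}$, the error $O_p(h^s+N^{-1/2})$ of $\widehat\theta_1$ already satisfies the theorem for small $\eta$. Assume that neither holds.

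*Preliminary bounds.* Let $a^*$ and $\bar a$ be the first rows of $A^*$ and $\bar A$, written as columns. Since $s>1+d/2$, we have $h^{-1-d/2}N^{-1/2}\le\nu$ for small $\eta$. Apply Lemma 2 to the stage that produced the pilot, and to the $O(h^{-d})$ coordinates of $\check\gamma$. With probability tending to one,
$$|a^*|+|\bar a|\le\Lambda(h^s+N^{-1/2})\le\Lambda h\nu,\qquad\|\check\psi-\nabla g(\tilde u)\|_2\le\Lambda(h^{s-1}+h^{-1-d/2}N^{-1/2})\le\Lambda\nu.\tag{S.7}$$
Condition on the pilot, the first two batches of the last stage, and $\check\vartheta$, on the event that Lemma 1 and (S.7) hold.

*The remainder.* Put $f=g(u)-F(x;\bar\vartheta)$. Let $f_0$ be its value at $z_1=0$, with $(\tilde u,z_{-1})$ held fixed. Writing $\bar g_k=(\tilde\gamma_k+\bar\gamma_k)^{\rm T}\phi_k$, we have
$$\frac{\partial f}{\partial z_1}=\nabla g(\tilde u+A^{*\rm T}z)^{\rm T}(a^*-\bar a)+\{\nabla g(\tilde u+A^{*\rm T}z)-\nabla\bar g_k(\tilde u+\bar A^{\rm T}z)\}^{\rm T}\bar a.$$
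Along the segment from $0$ to $z_1$, every fixed $L^j$ norm of $A^{*\rm T}z$ and $\bar A^{\rm T}z$ is $O(\rho)$, and that of their difference is $O(h^s)$. By (C2) and Lemma 2, the expression in braces has $L^4$ norm at most $\Lambda h^{s-1}$. Integrating, and using (S.7) and $|a^*-\bar a|\le Ch^s$, gives
$$\|f-f_0-z_1\check\psi^{\rm T}(a^*-\bar a)\|_2\le\Lambda h^s\nu.\tag{S.8}$$

By (C1), (C2), and Lemma 2, $|f_0|\le\Lambda h^s$ outside an event whose probability is smaller than any power of $N$. Choose the net points in (4.1) closest to $(g,A^*,\bar\vartheta)$. Since $N^{-1/2-\eta}\le h^s\nu$, this gives $\chi\in\mathcal G$ with
$$\|f_0-h^s\chi\|_2\le\Lambda h^s\nu.\tag{S.9}$$
A Hölder ball has an $\epsilon'$-net of log-cardinality at most $C\epsilon'^{-d/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Since $d/(2s)<d/(d+2)$, condition (C5) gives $\log|\mathcal L|\le\Lambda p$ for small $\eta$.

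*The weights.* Let $e_1$ be the first unit vector of $\mathbb R^d$, and consider
$$w^*=1_{\mathcal U}(\tilde u)\,e_1^{\rm T}J(\tilde\beta)^{-1}\nabla g(\tilde u)\{z_1-E(z_1\mid\tilde u,z_{-1})\}.$$
It is orthogonal to all functions of $(\tilde u,z_{-1})$, and hence to $\mathcal G$. Moreover, $E_x\{w^*z_1\nabla g(\tilde u)\}=e_1$ and $E_x(w^{*2})\le L$. It is sub-Gaussian, so clipping it at $B$ has a negligible effect. By (S.7), Lemma 3 applies with $\epsilon_0=\Lambda\nu$.

Put $\nu'=\Lambda\{\nu+(p/M)^{1/2}\}=o(1)$. By a union bound over machines, with probability tending to one, all learned weight functions satisfy
$$\max_{\chi\in\mathcal G}|E_x(w\chi)|\le\nu',\qquad|E_x(wz_1\check\psi)-e_1|\le\nu',\qquad E_x(w^2)\le L+1.\tag{S.10}$$
Condition also on these functions. They are independent of $\vartheta_0,\ldots,\vartheta_r$. Their average $\bar w$, weighted by the machines' shares of the final batch, also satisfies (S.10).

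*Bias and variance.* Since $F$ is affine in each independent argument,
$$E\widehat\theta_2-\theta=e_1^{\rm T}(\bar a-a^*)+E_x(\bar wf).$$
By (S.8)–(S.10), this is at most $\Lambda h^s\nu'$ in absolute value, which is $O(N^{-1/2}+N^\epsilon\Delta)$ for small $\eta$.

By (S.5) and (S.10), the mean conditional variance of (4.4) given the copies is at most $(C+\Lambda h^2)/N$. Its conditional mean equals a constant plus
$$(A_1)_{11}-\langle E_x(\bar wD),\vartheta^\circ\rangle-E_x(\bar wQ).$$
This has variance $O(1/N)$ by Lemma 2 and (S.4). Chebyshev's inequality gives the rate.

The posted covariates take $O(M'p\log N)\le T/2$ bits. All other steps take $O(mp\log^2N)$ bits, and their rounding is handled as in Section S1. ∎

### S3. Proof of Theorem 3

Fix the shared randomness. The transcript takes at most $2^T$ values. The set of data producing a given transcript is a product of one set for each machine. Hence, under $P_0$, the machines remain independent given $\Pi$.

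Put
$$\lambda=\log N,\qquad l_1=\lfloor q/(10\lambda)\rfloor,\qquad l_0=\lfloor l_1/(10\lambda)\rfloor,\qquad R=\lceil T/q\rceil+2.$$
Let $V$ be the $N\times q$ matrix with rows $v_i^{\rm T}$. For $k\in\{0,\pm1,\pm2\}^N$, call the number of nonzero entries its *level*. Let $\mathcal K_l$ be the set of vectors of level $l$, so that $|\mathcal K_l|\le N^{2l}$, and put $G_k=\prod_iG_{k_i}(\omega_i)$. For a set $\mathcal K$ of such vectors, define
$$S_{\mathcal K}=E_0\Big\{\sum_{k\in\mathcal K}G_k\exp({\rm i}\,\xi^{\rm T}V^{\rm T}k)\;\Big|\;\Pi\Big\},\qquad\|S_{\mathcal K}\|^2=E_0E_\xi|S_{\mathcal K}|^2 .$$
When $\mathcal K$ contains all vectors, $S_{\mathcal K}$ is the likelihood ratio of the transcript under $P_\xi$.

We use two elementary facts.

(i) A ball of radius $t$ in $\mathbb R^N$ contains at most $(2N+1)^{4t^2}$ integer points, because any two differ by an integer vector of $\ell_1$ norm at most $4t^2$. For $t\le5(l/\lambda)^{1/2}$, this number is at most $C^l$.

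(ii) With $c_*=e^{-5/2}$, a standard normal vector in $\mathbb R^q$ falls in any given ball of radius $c_*q^{1/2}$ with probability at most $(ec_*^2)^{q/2}=e^{-2q}$. This follows by multiplying the volume by the maximal density.

The next lemma uses Maurey's sampling argument with leverage scores.

**Lemma 4.** *Let $l\ge1$, and consider a subspace of $\mathbb R^N$ of dimension at most $R$. At most $C^l(1+R\lambda/l)^l$ members of $\mathcal K_l$ lie within distance $(l/\lambda)^{1/2}$ of it.*

*Proof.* Let $P$ be the projection onto the subspace. Include each $i$ in a set $\mathcal J$ independently, with probability $\pi_i=\min(1,\lambda P_{ii})$, and put $\hat k=\sum_{i\in\mathcal J}k_iPe_i/\pi_i$. Then $E|\mathcal J|\le R\lambda$ and $E\hat k=Pk$. Since $|Pe_i|^2=P_{ii}$,
$$E|\hat k-Pk|^2\le|k|^2/\lambda\le4l/\lambda.$$
By Markov's inequality, each vector being counted satisfies both $|\mathcal J|\le4R\lambda$ and $|\hat k-k|\le5(l/\lambda)^{1/2}$ with probability at least $1/2$. Hence, one fixed $\mathcal J$ has both properties for at least half of these vectors.

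The vector $\hat k$ depends only on the restriction of $k$ to $\mathcal J$, which takes at most
$$4^l\binom{|\mathcal J|+l}{l}\le\{4e(1+4R\lambda/l)\}^l$$
values. By (i), each value accounts for at most $C^l$ of these vectors $k$. ∎

The key estimate says that a $T$-bit transcript carries no more weight at level $l$ than about $R\lambda$ raw observations would.

**Lemma 5.** *For $1\le l\le l_1$ and $\mathcal K\subset\mathcal K_l$, we have $\|S_{\mathcal K}\|^2\le\{C\kappa^2(1+R\lambda/l)\}^l$.*

*Proof.* Let $V$ and $V'$ be conditionally independent copies given $\Pi$, under $P_0$. Integrating over $\xi$ and using $|G_k|\le\kappa^l$ gives
$$\|S_{\mathcal K}\|^2\le\kappa^{2l}E\sum_{k,k'\in\mathcal K_l}\exp\{-\Gamma^2|V^{\rm T}k-V'^{\rm T}k'|^2/(2q)\}.$$
Call $k$ and $k'$ *matched* if $|V^{\rm T}k-V'^{\rm T}k'|\le c_*(ql/\lambda)^{1/2}$. For large $C_1$, the unmatched pairs contribute at most $N^{4l}\exp\{-c_*^2\Gamma^2l/(2\lambda)\}\le1$ to the sum. It remains to bound the expected number of matched pairs. This number is always at most $N^{4l}\le e^{2q/5}$.

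The matrix $V'$ is marginally standard normal. By (ii) and a union bound, outside an event of probability $e^{-q}$,
$$|V'^{\rm T}(k'-k'')|\ge c_*q^{1/2}|k'-k''|\quad\text{for all }k',k''\in\mathcal K_l.$$
Any two matches of the same $k$ are then within distance $2(l/\lambda)^{1/2}$. By (i), each $k$ has at most $C^l$ matches.

For a fixed matrix $V'$, let $\mathcal E(V')$ be the following event for $V$: there are matched pairs $(k_a,k'_a)$, $a=1,\ldots,R$, such that each $k_a$ is farther than $(l/\lambda)^{1/2}$ from the span of its predecessors. Fix a sequence of pairs with this distance property. Under the unconditional law of $V$, given $V^{\rm T}k_1,\ldots,V^{\rm T}k_{a-1}$, the vector $V^{\rm T}k_a$ is normal with covariance $\tau^2I_q$ for some $\tau^2\ge l/\lambda$. By (ii), it is matched to $k'_a$ with probability at most $e^{-2q}$. Therefore,
$$P_0\{\mathcal E(V')\}\le(N^{4l}e^{-2q})^R\le e^{-qR}\le e^{-T-2q}.$$
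Transcripts of probability less than $e^{-T-q}$ have total probability at most $e^{-q}$. Given any other transcript, and given $V'$, the event $\mathcal E(V')$ has probability at most $e^{-T-2q}/e^{-T-q}=e^{-q}$.

When $\mathcal E(V')$ fails, greedy selection yields a subspace of dimension less than $R$ within distance $(l/\lambda)^{1/2}$ of every $k$ that has a match. By Lemma 4, the number of matched pairs is at most $C^l(1+R\lambda/l)^l$ outside an event of probability $3e^{-q}$. That event contributes at most $3e^{-3q/5}$ to the expectation. ∎

Lemma 5 covers only levels up to $l_1$. To handle higher levels, we split each term at the first machine where its level exceeds $l_0$. A similar decomposition is used for pseudorandom generators by Forbes and Kelley (2018). For $1\le i\le j\le m$, define three cases of $S_{\mathcal K}$:

- $S_i$ uses all $k$ supported on machines $i,\ldots,m$, and $S_{m+1}=1$.
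- $U_i$ uses those of these vectors that have level at most $l_0$.
- $W_{ij}$ uses the vectors supported on machines $i,\ldots,j$ that have level greater than $l_0$, but at most $l_0$ nonzero entries on machines $i,\ldots,j-1$.

Conditional independence of the machines gives
$$S_i=U_i+\sum_{j=i}^mW_{ij}S_{j+1}.\tag{S.11}$$

Let $C$ be the constant of Lemma 5. By taking $c_1$ small, we can ensure that $C\kappa^2\le\epsilon_1$, $C\kappa^2R\lambda\le\epsilon_1l_0$, and $n\kappa^2\le\epsilon_1l_0$, for any prescribed absolute constant $\epsilon_1>0$. Summing Lemma 5 over levels, and using $(1+t/l)^l\le e^t$, gives
$$\|U_i\|\le(l_0+1)e^{\epsilon_1l_0/2}\le e^{l_0/4}.$$
The part of $W_{ij}$ with level at most $l_1$ has norm at most $\sum_{l>l_0}(2\epsilon_1)^{l/2}\le e^{-4l_0}$.

Each remaining vector in $W_{ij}$ has more than $l_1/2$ nonzero entries on machine $j$. Conditional expectation contracts $L^2$, and the $G_k$ are orthogonal given $V$. The squared norm of this part is therefore at most
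$$2N^{2l_0}\sum_{l>l_1/2}(4en\kappa^2/l)^l\le4e^{l_1/5-l_1}\le e^{-8l_0}.$$
Thus, $\|W_{ij}\|\le2e^{-4l_0}$.

Let $\Xi$ be the event, for independent $\Pi\sim P_0$ and $\xi$, that $|U_i|\le e^{l_0}$ and $|W_{ij}|\le e^{-2l_0}$ for all $i$ and $j$. Since $l_0$ grows as a power of $N$, Markov's inequality gives ${\rm pr}(\Xi^c)\le e^{-l_0}$. On $\Xi$, backward induction in (S.11) gives $|S_i|\le2e^{l_0}$ for all $i$, and hence $|S_1-U_1|\le2me^{-l_0}$.

Off $\Xi$, we use only that the likelihood ratio $S_1$ is nonnegative. The total variation distance is then
$$E_0(1-E_\xi S_1)_+\le E_0|E_\xi U_1-1|+\|U_1\|\,{\rm pr}(\Xi^c)^{1/2}+2me^{-l_0}.$$
The last two terms tend to zero. By contraction, orthogonality, and (ii),
$$E_0|E_\xi U_1-1|^2\le\sum_{l=1}^{l_0}\sum_{k\in\mathcal K_l}E\exp(-\Gamma^2|V^{\rm T}k|^2/q)\le\sum_{l=1}^{l_0}N^{2l}(e^{-c_*^2\Gamma^2l}+e^{-2q})\to0.$$
This completes the proof. ∎

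### S4. Proof of Theorem 4

*Two families of models.* Put $q=p-d-1$ and $v=z_{-1}$. In this section, let
$$\sigma^2=\frac1{36N},\qquad h=\frac1{\lceil C\delta^{-1}\log N\rceil},\qquad b^2=c\min\Big(1,\frac p{M\log^5N}\Big),$$
with $C$ large and $c$ small. Then $h^s\le b\le1/2$.

Under the reference design, $X_1,\ldots,X_d$ are uniform on $[-\pi,\pi]$, $z_1$ is uniform on $[-1,1]$, $v\sim\mathcal N(0,I_q)$, and all are independent. Let $g_0(u)=u_1+\sum_{j=2}^d\cos u_j$. Draw $\mu\sim\mathcal N(0,2\sigma^2I_q)$, and put $\varphi=(X_1+v^{\rm T}\mu)/h$ and
$$Y=g_0(X_1,\ldots,X_d)+v^{\rm T}\mu+\zeta+\varepsilon',$$
where $\zeta\in\{-1,1\}$ and $\varepsilon'\sim\mathcal N(0,2)$ is independent of everything else. The variables $(X_1,\ldots,X_d,v)$ follow the reference design. Given them, $(z_1,\zeta)$ has one of the following densities with respect to the uniform law:
$$\mathcal H_0:\ 1+h^sbz_1\zeta/2,\qquad\mathcal H_1:\ (1+bz_1\cos\varphi)(1+h^s\zeta\cos\varphi).$$
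Under $\mathcal H_0$, $E(\zeta\mid x)=h^sbz_1/2$, so (1.1) holds with link $g_0$ and $\theta=h^sb/2$. Under $\mathcal H_1$, it holds with link $g_0(u)+h^s\cos(u_1/h)$ and $\theta=0$. In both cases, the first column of $\Theta$ is $(\theta,\mu^{\rm T})^{\rm T}$ and the other columns are zero.

These models belong to $\mathcal P$ with probability tending to one. Indeed, $|\Theta|\le\delta$ with such probability, which gives (C6). The design density is between $1/2$ and $3/2$ times the reference density, and (C1) and (C2) follow directly.

To check (C3) and (C4), let $\Theta'$ be the rows of $\alpha\in\mathcal A$ that multiply $v$. The event $\{|\Theta'^{\rm T}v|\le1\}$ has probability at least $1-4/L^2$. On this event and for $u\in\mathcal U$, the law of $(\alpha^{\rm T}x,z)$ dominates a constant multiple of Lebesgue measure times the reference law of $z$. For large $L$, the covariance of the latter law, restricted to the event, is at least $I/4$. An expected conditional variance is a minimal mean squared error, so it respects this domination. Both matrices in (C4) are therefore bounded below, because $\int_{\mathcal U}\nabla g^{\otimes2}$ is. The same domination gives the lower bound in (C3), and the upper bound is immediate.

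*The hidden frequency problem.* Take $\omega=(X_0,z_1,\zeta)$. Under $P_0$, let $X_0$ be uniform on $[-\pi,\pi]$, and let $(z_1,\zeta)$ be independent of it with the $\mathcal H_0$ law. Under $P_\xi$, use the $\mathcal H_1$ law with $\varphi=X_0/h+v^{\rm T}\xi$. The density ratio is
$$1+\frac{(bz_1+h^s\zeta)\cos\varphi+(h^sbz_1\zeta/2)\cos2\varphi}{1+h^sbz_1\zeta/2}.$$
This has the form (5.1) with $\kappa=2b$. The functions $G_j$ are orthogonal because $1/h$ is an integer. Let $\xi\sim\mathcal N(0,\sigma^2I_q/h^2)$, so that $\Gamma=q^{1/2}\sigma/h\ge C_1\log N$.

*Simulating the regression data.* We split a Gaussian vector into a known part and a hidden part. This device is familiar in lattice cryptography; see, for example, Brakerski and Döttling (2020).

From shared randomness, draw $\mu_1\sim\mathcal N(0,\sigma^2I_q)$, two standard normal $N$-vectors $e$ and $e'$, and the covariates $X_2,\ldots,X_d$. For each observation, let $X_1$ be $X_0-v^{\rm T}\mu_1$ reduced modulo $2\pi$ to $[-\pi,\pi]$. Put $\mu=\mu_1+h\xi$, where, under $P_0$, $\xi$ is an independent draw from its prior. Then
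$$(X_1+v^{\rm T}\mu)/h=X_0/h+v^{\rm T}\xi\pmod{2\pi}.$$
Thus, given $(\mu_1,\xi)$, the pairs $(x,\zeta)$ have the $\mathcal H_0$ or $\mathcal H_1$ law, which depends on $(\mu_1,\xi)$ only through $\mu$.

With probability tending to one, $\|V\|_{\rm op}^2\le9N$, so that $\|2\sigma^2VV^{\rm T}\|_{\rm op}\le1/2$. On this event, define
$$y=2V\mu_1+(I-2\sigma^2VV^{\rm T})^{1/2}e+e'.\tag{S.12}$$
The vector $\mu_1-h\xi\sim\mathcal N(0,2\sigma^2I_q)$ is independent of $\mu$, and hence of $\mu$ and all pairs $(x,\zeta)$ jointly. Given these,
$$y-V\mu=V(\mu_1-h\xi)+(I-2\sigma^2VV^{\rm T})^{1/2}e+e'\sim\mathcal N(0,2I_N).$$
Therefore, $Y_i=g_0(X_{1,i},\ldots,X_{d,i})+y_i+\zeta_i$ has the required law, although it is constructed without $\xi$.

The machines can compute their own coordinates of (S.12) cheaply. Truncate the binomial series for the square root after $O(\log N)$ terms. Each multiplication by $VV^{\rm T}$ requires every machine to post one $q$-vector. With $O(\log N)$ bits per number, the Euclidean error is at most $1/N$ with probability tending to one. Since $e'$ is added last, the error in total variation tends to zero. The simulation costs $O(mp\log^2N)$ bits.

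*Completing the proof.* Suppose that a $T$-bit estimate satisfies ${\rm pr}(|\widehat\theta-\theta|\ge h^sb/4)<1/3$ throughout $\mathcal P$. Run it on the simulated data and compare it with $h^sb/4$. This tests $P_0$ against $E_\xi P_\xi$, with the sum of the two error probabilities at most $2/3+o(1)$.

Since $T\ge mp$, the test uses at most $CT\log^2N$ bits. If $n+T/p\le N$, this contradicts Theorem 3, by the choice of $b$. If $n+T/p>N$, let a single machine hold all $N$ observations, carry out the entire test, and post its one-bit decision. Theorem 3 with $m=1$ again gives a contradiction. Finally,
$$h^sb/4\ge c(\log N)^{-s-5/2}\Delta .$$

For the term $N^{-1/2}$, use the reference design, the link $g_0$, normal errors, $\mu=0$, and $\theta\in\{0,cN^{-1/2}\}$. The Kullback–Leibler divergence between the pooled samples is at most $c^2$, so Pinsker's inequality gives the same probability bound at distance $cN^{-1/2}/2$. The larger of the two distances is at least half their sum. ∎
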